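# Distributed Stochastic Gradient Descent with Staleness: A Single-Root Based Proof of the Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous stochastic gradient descent (ASGD) on a quadratic objective is commonly modeled by a stochastic delay differential equation (SDDE) with curvature $v$ and staleness $\tau$. The main theorem of Yu, Chen, and Poor describes this model through two characteristic roots: convergence is fastest at $v\tau=1/e$, oscillatory beyond that value, and lost at $v\tau=\pi/2$. In this paper, a short and self-contained proof is given. The usual passage from roots to trajectories requires control of all the roots and a Laplace inversion. We replace it with one identity attached to one root. The real part of the identity gives decay, its imaginary part gives oscillation, and its modulus gives divergence. The argument also yields an explicit bound with the exact exponent throughout the stable range.

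**Index Terms.** Stochastic gradient descent, gradient staleness, delay differential equations, Lambert W function, maximum principle.

## I. Introduction

Asynchronous training lets a parameter server proceed without waiting for slow workers, at the price of applying gradients computed from outdated models. To quantify this price, Yu, Chen, and Poor [1] approximate ASGD by an SDDE. Their Theorem 1 expresses two characteristic roots through the Lambert W function, and the accompanying discussion infers the convergence condition and speed from them. The formula itself is a one-line substitution. However, there are infinitely many roots, so the substance of the result is that these two dominate and govern the trajectories. We prove the result in this full form.

In the literature, the ingredients are obtained by separate methods. The location of the roots goes back to Hayes [2] and Wright [3]. Dominance of the principal Lambert branch is shown in [4], and acceleration by delay is analyzed in [5] by differentiating that branch. The standard proof that the roots control the solutions constructs the fundamental solution, inverts its Laplace transform, shifts the contour, and applies variation of constants [6, Ch. 1]. Oscillation is treated by a further argument [7], and additive noise in [8]. The direct estimates surveyed in [9] allow variable delays, but reach the constant $3/2$ rather than $\pi/2$.

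The work closest to ours is that of Driver, Sasser, and Slater [10], who integrate the equation once using a *real* root. This idea is developed in [11] and is combined with positive kernels for second-order equations in [12]. In our setting, a real root exists only for $v\tau\le1/e$. The functional used below is also classical: it is the pairing with an adjoint eigenfunction [6, Ch. 7], and it resembles the virtual iterate of [13]. Our observation is that the real and imaginary parts of its kernel have fixed signs when the root is not real, in exactly the ranges needed. We are not aware of an earlier proof along these lines.

The contributions are as follows.

- The method of [10] is carried from $1/e$ to the sharp threshold $\pi/2$. No transform, contour integral, fundamental solution, or root-continuation argument is needed.
- Decay, monotonicity, oscillation, divergence, and the effect of noise all follow from the same identity. These steps use a single root and do not rely on its dominance.
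- The decay estimate has an absolute constant, even at the double root and at the stability boundary.

Section II states the model. Section III proves the main theorem. Section IV relates it to the protocol parameters, and Section V concludes.

## II. System Model

### A. The Delay Model of Asynchronous Optimization

Along a Hessian eigenvector with eigenvalue $v>0$, the constant-staleness model of [1] is

$$
dx(t)=-v\,x(t-\tau)\,dt+\sigma\,dZ(t)\quad(t\ge0),\qquad x=\varphi\ \text{ on }[-\tau,0]. \tag{1}
$$

Here $Z$ is a standard Wiener process, and $\tau=\eta\breve\tau>0$ is the learning rate times the step staleness. The history $\varphi$ is a given continuous real function with supremum norm $\|\varphi\|$. A constant history corresponds to all workers starting from the same model. Integration over successive intervals of length $\tau$ gives a unique continuous solution, whose second moment is bounded on bounded intervals.

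When $\sigma=0$, the function $e^{\lambda t}$ satisfies the differential equation exactly when

$$
\lambda e^{\lambda\tau}=-v. \tag{2}
$$

### B. Notation and Normalization

For $a>0$, the numbers $W_k(-a)$, $k\in\mathbb Z$, are the solutions of $ze^z=-a$. Those in the strip $|\operatorname{Im}z|<\pi$ are called $W_0(-a)$ and $W_{-1}(-a)$. The former is the larger one if they are real, and the one in the upper half-plane otherwise [14]. We use these symbols only as names. The branch indexed by $1$ in [1] is $W_{-1}$ in this standard convention.

In the lemmas and proofs of Section III, time is measured in units of $\tau$. The delay then becomes $1$, the coefficient $v$ becomes $a=v\tau$, and the roots are multiplied by $\tau$. The rescaled noise level is again denoted by $\sigma$.

## III. A Single-Root Framework for Convergence Analysis

In this section, we first locate the roots. We then present the identity and read off the behavior of the trajectories.

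### A. The Characteristic Roots

The following lemma condenses the classical computation of [2], [3].

**Lemma 1.** *The equation $ze^z=-a$ has exactly the following roots $z_0,z_1$ in the strip $|\operatorname{Im}z|<\pi$. Write $z_0=\alpha+i\beta$.*

1. *If $a\le1/e$, then $z_1\le-1\le z_0<0$, and $z_0=z_1$ exactly when $a=1/e$. As $a$ grows, $z_0$ decreases strictly from $0$ to $-1$.*
2. *If $a>1/e$, then $z_1=\bar z_0$, $\alpha=-\beta\cot\beta$, and $|z_0|=\beta/\sin\beta$. As $a$ grows, $\beta$ increases strictly from $0$ to $\pi$, and $\alpha$ from $-1$ to $\infty$. At $a=\pi/2$, we have $z_0=i\pi/2$.*

*Every other root has a smaller real part than both $z_0$ and $z_1$.*

*Proof:* The function $h(s)=-se^s$ increases from $0$ to $1/e$ on $(-\infty,-1]$ and then decreases, with $h(0)=0$. This determines the real roots.

Non-real roots come in conjugate pairs, so let $z=\xi+i\omega$ with $\omega>0$. Taking imaginary and real parts, $z=-ae^{-z}$ is equivalent to

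$$
ae^{-\xi}=\frac{\omega}{\sin\omega},\qquad \xi=-\omega\cot\omega. \tag{3}
$$

Thus $|z|=ae^{-\xi}>1$, and either $\omega<\pi$ or $\omega>2\pi$. On $(0,\pi)$, the functions $\omega/\sin\omega$ and $-\omega\cot\omega$ increase strictly to $\infty$, starting from $1$ and $-1$. Hence $(\omega/\sin\omega)e^{-\omega\cot\omega}$ increases strictly from $1/e$ to $\infty$, and it equals $\pi/2$ at $\omega=\pi/2$. By (3), this expression must equal $a$, which proves items 1 and 2.

Now let $z$ be a root with $\omega>2\pi$. If $a\le1/e$, then $e^\xi=a/|z|<1/e$ and $h(\xi)<|z|e^\xi=h(z_1)$, so $\xi<z_1$. If $a>1/e$, suppose that $\xi\ge\alpha$. Then $|z|=ae^{-\xi}\le|z_0|$. Also $\alpha^2-\xi^2<1$, because $\xi\ge\alpha>-1$. Therefore $\omega^2<\beta^2+1<4\pi^2$, a contradiction. $\square$

### B. An Identity That Removes the Delay

Let us subtract from the model a weighted sum of the gradients that have not yet been applied:

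$$
Y(t)=x(t)-a\int_0^1e^{-z_0u}\,x(t-1+u)\,du,\qquad t\ge0. \tag{4}
$$

**Lemma 2.** *It holds that $dY=z_0Y\,dt+\sigma\,dZ$. In particular, $Y(t)=Y(0)e^{z_0t}$ when $\sigma=0$.*

*Proof:* The integral in (4) is $I(t)=\int_{t-1}^te^{z_0(t-1-s)}x(s)\,ds$, so $I'(t)=z_0I(t)+e^{-z_0}x(t)-x(t-1)$. In $dY=dx-aI'\,dt$, the two delayed terms cancel. Since $-ae^{-z_0}=z_0$, what remains is $z_0(x-aI)\,dt+\sigma\,dZ$. $\square$

The real and imaginary parts of (4) are

$$
x(t)=\operatorname{Re}Y(t)+a\int_0^1e^{-\alpha u}\cos(\beta u)\,x(t-1+u)\,du, \tag{5}
$$

$$
\operatorname{Im}Y(t)=a\int_0^1e^{-\alpha u}\sin(\beta u)\,x(t-1+u)\,du. \tag{6}
$$

Both thresholds are now visible. By Lemma 1, the kernel in (5) is positive on $(0,1)$ exactly when $a\le\pi/2$. The kernel in (6) is positive there exactly when $a>1/e$.

### C. The Convergence Speed Under Gradient Staleness

We now obtain Theorem 1 of [1] together with its conclusions on convergence, stated in the original time unit.

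**Theorem 1.** *Let $v,\tau>0$, and put*

$$
\lambda_0=\frac{W_0(-v\tau)}{\tau},\qquad \lambda_1=\frac{W_{-1}(-v\tau)}{\tau}.
$$

*(a) These are roots of (2), and all other roots lie strictly to the left of both. They are real and negative if $v\tau\le1/e$, coinciding only at $v\tau=1/e$. Otherwise they are non-real conjugates whose real part has the sign of $v\tau-\pi/2$.*

*(b) For fixed $v$, the rate $-\operatorname{Re}\lambda_0$ increases strictly from $v$ to $ev$ on $0<v\tau\le1/e$. It decreases strictly to $0$ on $1/e\le v\tau\le\pi/2$.*

*Further, let $x$ solve (1) with $\sigma=0$ and $\varphi\not\equiv0$.*

*(c) If $v\tau\le\pi/2$, then*

$$
|x(t)|\le7\,\|\varphi\|\,(1+t/\tau)\,e^{t\operatorname{Re}\lambda_0}\qquad(t\ge0).
$$

*In particular, $x(t)\to0$ if $v\tau<\pi/2$.*

*(d) If $v\tau>1/e$, then $x$ takes both signs at arbitrarily large times.*

*(e) For all $\varphi$ outside a proper linear subspace, including all nonzero constants, $e^{-t\operatorname{Re}\lambda_0}x(t)$ does not tend to $0$. For these histories, the exponent in (c) is exact, $x$ does not tend to $0$ if $v\tau=\pi/2$, and $x$ is unbounded if $v\tau>\pi/2$.*

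*(f) If $v\tau\le1/e$ and $\varphi$ is constant, then $x$ tends to $0$ monotonically.*

*Proof:* (a) This is Lemma 1 with $z=\lambda\tau$.

(b) By (2), $-\operatorname{Re}\lambda_0=ve^{-\alpha}\cos\beta$. On the first range, $\beta=0$ and $\alpha$ falls from $0$ to $-1$. On the second, $\alpha$ rises from $-1$ to $0$ and $\beta$ rises from $0$ to $\pi/2$.

(c) Here $\alpha\le0$ and $0\le\beta\le\pi/2$. Let $p$ be the probability density on $[0,1]$ proportional to $\cos\beta u$. It is nonincreasing, so its mean is at most $1/2$. Moreover,

$$
ae^{-\alpha}\cos\beta u=|z_0|\cos\beta u\le p(u).
$$

Indeed, the integral of $|z_0|\cos\beta u$ is $|z_0|\le1$ if $\beta=0$, and $|z_0|\sin\beta/\beta=1$ otherwise.

Put $c=|Y(0)|$ and $y(t)=e^{-\alpha t}|x(t)|$. By (5) and Lemma 2,

$$
y(t)\le c+\int_0^1p(u)\,y(t-1+u)\,du .
$$

Since the mean of $p$ is at most $1/2$, the function $w(t)=y(t)-2ct$ satisfies

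$$
w(t)\le\int_0^1p(u)\,w(t-1+u)\,du\qquad(t\ge0). \tag{7}
$$

Hence $w$ never exceeds its maximum over $[-1,0]$. Otherwise, at the first time it reached a given higher level, it would be larger than all its past values, contradicting (7).

That maximum is at most $\|\varphi\|+2c$, so $y(t)\le\|\varphi\|+2c(1+t)$. Finally, $ae^{-\alpha u}\le|z_0|\le\pi/2$ on $[0,1]$, so (4) gives $c\le3\|\varphi\|$. This proves (c).

(d) Since $\beta>0$, the function $\operatorname{Im}(Y(0)e^{z_0t})$ has arbitrarily large zeros $t$. The kernel in (6) is positive, so on each corresponding interval $[t-1,t]$ the solution either takes both signs or vanishes identically. In the latter case it vanishes from then on. The relation $x(s-1)=-x'(s)/a$ then carries this backward to $\varphi\equiv0$, which is excluded.

(e) If $e^{-\alpha t}x(t)\to0$, then (4) gives $|Y(0)|=e^{-\alpha t}|Y(t)|\to0$, so $Y(0)=0$. This is a linear condition on $\varphi$. It fails for $\varphi\equiv x_0\ne0$, because then

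$$
Y(0)=x_0\Big(1-a\,\frac{1-e^{-z_0}}{z_0}\Big)=x_0e^{z_0}.
$$

(f) We may assume $\varphi\equiv x_0>0$. Then $z_0$ is real and $Y(t)=x_0e^{z_0(t+1)}>0$. By (5), $x$ has no first zero. Thus $x>0$ and $x'(t)=-ax(t-1)<0$, and the limit is $0$ by (c). $\square$

*Remark:* Some restriction on the history is necessary in (e) and (f). The solution $\operatorname{Re}e^{\lambda t}$, with $\lambda$ any root other than $\lambda_0$ and $\lambda_1$, violates both conclusions.

### D. The Stability Condition Under Gradient Noise

When $\sigma>0$, the mean of $x$ solves the noise-free equation and is described by Theorem 1. The same identity also controls the second moment, recovering the threshold known from [8].

**Corollary 1.** *If $\sigma>0$, then $\sup_t\mathbb E\{x(t)^2\}<\infty$ if and only if $v\tau<\pi/2$.*

*Proof:* By Lemma 2, $Y$ is a complex Ornstein–Uhlenbeck process, so

$$
\mathbb E\{|Y(t)|^2\}=|Y(0)|^2e^{2\alpha t}+\sigma^2\int_0^te^{2\alpha s}\,ds .
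$$

If $\alpha\ge0$, this is unbounded. By (4) and Minkowski's inequality, so is $\mathbb E\{x(t)^2\}$.

If $\alpha<0$, it is bounded by some $R^2$. The kernel in (5) is then nonnegative, with integral $q=\operatorname{Re}(1+a/z_0)=1+a\alpha/|z_0|^2<1$. Let $M$ be the supremum of $(\mathbb E\{x(t)^2\})^{1/2}$ over $[-1,T]$, which is finite. Minkowski's inequality in (5) gives $M\le\max\{\|\varphi\|,R+qM\}$. Hence $M\le\max\{\|\varphi\|,R/(1-q)\}$ for every $T$. $\square$

## IV. Parameter Selection for Distributed SGD

### A. The Learning Rate

**Corollary 2.** *Let the Hessian have eigenvalues $0<v_1\le\dots\le v_N$. In the continuous-time model, the dominant roots along the $i$th eigenvector are $W_k(-v_i\eta\breve\tau)/(\eta\breve\tau)$ for $k=0,-1$. All noise-free trajectories converge to the minimizer if and only if $\eta\breve\tau v_N<\pi/2$.*

*Proof:* Diagonalize the Hessian and apply Theorem 1 with $\tau=\eta\breve\tau$. $\square$

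*Remark:* The constant $\pi/2$ belongs to the continuous-time model. For example, the discrete recursion with $\breve\tau=1$ and $\eta v=1.2$ is unstable, since the roots of $r^2-r+1.2$ have modulus $\sqrt{1.2}$.

### B. The Number of Workers and the Group Size

For completeness, we also derive Theorem 2 of [1], which supplies the value of $\breve\tau$. The proof is a telescoped form of the count in [1], in the spirit of Little's law [15], with the boundary term made explicit.

There are $K$ workers, all starting from model $0$ at time $S_0=0$, and the group size is $B\le K$. The computation times of worker $\kappa$ are positive and i.i.d. with finite mean $m_\kappa$. Gradients are used in order of arrival, with ties broken arbitrarily, and none is dropped. Update $j$ occurs at the arrival time $S_j$ of the $(jB)$th gradient, after which its $B$ workers restart from the new model. A gradient computed from model $i$ and used in update $j$ has step staleness $B(j-i-1)$.

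**Theorem 2.** *The average step staleness of the gradients used in the first $J$ updates tends to $K-B$ as $J\to\infty$, almost surely and in expectation.*

*Proof:* Let $L_\kappa\le J$ be the last of these updates that uses worker $\kappa$, or $0$ if there is none. The differences $j-i$ for that worker telescope to $L_\kappa$. Since there are $BJ$ gradients, their average staleness is exactly $\sum_\kappa L_\kappa/J-B$. The Appendix shows that $L_\kappa/J\to1$ almost surely. The average is bounded, so its expectation converges as well. $\square$

## V. Conclusion

We have proved the characteristic-root theorem for SGD with constant staleness, together with its consequences for the trajectories, by elementary calculus. One root turns the delay equation into an equation without delay. The thresholds $1/e$ and $\pi/2$ then appear as the positivity ranges of a sine kernel and a cosine kernel. The exact decay rate follows because a continuous function bounded by an average of its past cannot reach a new maximum. Extending the argument to random staleness is a natural direction for future work.

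## Appendix: The Boundary Term in Theorem 2

Let $P_\ell(n)$ be the sum of the first $n$ computation times of worker $\ell$. By the strong law of large numbers, almost surely

$$
\varepsilon_J=\max_\ell\max_{0\le n\le J+1}|P_\ell(n)-nm_\ell|=o(J).
$$

Any $r$ consecutive computations among the first $J+1$ of worker $\ell$ thus have total duration within $2\varepsilon_J$ of $rm_\ell$.

The computation that worker $\kappa$ starts at $S_{L_\kappa}$ does not end before $S_J$. Hence $S_J-S_{L_\kappa}\le m_\kappa+2\varepsilon_J$. Let $r_\ell$ be the number of updates among $L_\kappa+1,\dots,J$ that use worker $\ell$. If $r_\ell\ge1$, then $r_\ell-1$ consecutive computations of that worker lie within $[S_{L_\kappa},S_J]$, so

$$
(r_\ell-1)m_\ell\le m_\kappa+4\varepsilon_J .
$$

It follows that $B(J-L_\kappa)=\sum_\ell r_\ell=o(J)$. $\square$
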